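# An inconsistent Bayes test for a bathtub failure rate and its sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ho (2007) models a bathtub-shaped failure rate by a completely random measure and a change point $\theta$, and tests monotonicity by the Bayes factor $B_N$ of $\theta>0$ against $\theta=0$. We study this test for $N$ lifetimes censored at a fixed time. The random measure is homogeneous, has the same law under both hypotheses, and has a regular Lévy density of index $\sigma\in(0,1)$, as do the stable and inverse Gaussian processes. Suppose that the true rate is continuous and non-decreasing, that it behaves like $c+bt^p$ at the origin with $b,c,p>0$, and that $\theta$ has a prior density bounded above and away from zero there. Then the test is consistent if and only if $p\sigma\le1$. If $p\sigma>1$, it selects the false bathtub hypothesis, and $\log B_N$ has exact order $N^{(p\sigma-1)/(2p-(p+1)\sigma)}$. No fixed prior for $\theta$ makes the test consistent at all smooth rates that are strictly increasing or strictly bathtub-shaped. For positive step rates and a prior for $\theta$ with full support, we also find the single point at which the posterior of $\theta$ concentrates and, when the rate is non-decreasing, the exact growth constant of $\log B_N$.

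## 1. Introduction

A basic question in reliability is whether a product has an infant mortality phase. If it does, its failure rate first falls and later rises, and is called a bathtub-shaped failure rate (BFR). The competing description is a monotone failure rate (MFR), which here means a non-decreasing one. Building on Dykstra and Laud (1981), Lo and Weng (1989) and James (2005), Ho (2007) places both in the family

$$\lambda(t)=\int\big[\mathbb I(t-\theta\le u<0)+\mathbb I(0<u\le t-\theta)\big]\,\mu(du),\tag{1}$$

where $\mu$ is a completely random measure. He expresses the posterior through two $\mathbf S$-paths and gives a weak consistency theorem for known $\theta$. He also proposes to test $H_0:\theta=0$ against $H_1:\theta\sim\pi$ by a Bayes factor, but does not study its behavior in large samples.

Later asymptotic work on such mixtures includes the weak consistency theorems of De Blasi, Peccati and Prünster (2009) and the contraction rates for monotone intensities of Donnet, Rivoirard, Rousseau and Scricciolo (2017). Further bathtub priors are given by Arnold, Chukova and Hayakawa (2023). These results do not decide the test, because an MFR can be approximated under either hypothesis.

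The closest work on testing concerns regression. Scott, Shively and Walker (2015) prove consistency of a Bayes factor for monotonicity when the alternative prior puts mass exponentially small in the sample size near the null. Difficulties of Bayes factors at functions with flat parts were reported by Salomond (2012), who credits McVinish and Rousseau. Such boundary problems motivate the modified test of Salomond (2018). We know of no earlier threshold, or rate of divergence, for a Bayes factor of this kind at a strictly increasing truth.

This paper shows how far consistency extends to Ho's test when the small jumps of $\mu$ have index $\sigma\in(0,1)$, in the sense of condition (2) below. For continuous MFRs that behave like $c+bt^p$ at the origin, and a prior $\pi$ such as the uniform, the test is consistent exactly when $p\sigma\le1$. With an inverse Gaussian process ($\sigma=1/2$), for instance, it is consistent at $1+t^2$. At $1+t^3$ it reports a nonexistent infant mortality phase, with log odds of order $N^{1/8}$. The gamma process used in Ho's simulations corresponds to $\sigma=0$ and is not covered.

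The cause is the conditional independence that produces the two $\mathbf S$-paths. The prior pays heavily to keep a path nearly flat, and two independent short arms pay less than one long arm. Section 2 collects the basic estimates. Section 3 computes this saving exactly for step failure rates. Section 4 proves the threshold and the order of the Bayes factor. Section 5 shows that no other fixed prior for $\theta$, including a non-local one [Johnson and Rossell (2010)], removes the inconsistency.

## 2. Marginal likelihoods via two subordinators

Under both hypotheses, let $\mu$ have Lévy measure $\rho(x)\,dx\,du$ on $(0,\infty)\times\mathbb R$. Throughout the paper, $\rho$ is positive, non-increasing and integrable at infinity, and for some $a>0$ and $\sigma\in(0,1)$,

$$\rho(x)\sim\frac{a\sigma}{\Gamma(1-\sigma)}x^{-1-\sigma}\quad(x\downarrow0),\qquad \sup_{x\ge1}\frac{\rho(x)}{\rho(x+1)}<\infty.\tag{2}$$

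This covers all homogeneous generalized gamma processes of positive index. Let $X$ be the driftless subordinator with Lévy density $\rho$. Its Laplace exponent $\psi(s)=\int(1-e^{-sx})\rho(x)dx$ satisfies

$$\psi(s)\sim as^\sigma,\qquad\psi'(s)\sim a\sigma s^{\sigma-1},\qquad\psi''(s)=O(s^{\sigma-2})\qquad(s\to\infty).\tag{3}$$

Given $\theta$, the rate (1) consists of two independent copies of $X$, running left and right from $\theta$. Write $\Pi_\theta$ for its law and $\Pi$ for the joint law of $(\theta,\lambda)$ when $\theta\sim\pi$, a probability measure on $(0,\infty)$. The notation $\Pi[Z;\mathcal A]$ means $\int_{\mathcal A}Z\,d\Pi$. Put $\gamma=\sigma/(2-\sigma)$.

We observe $N$ independent lifetimes, censored at a fixed time $\tau$. The true rate $\lambda_0$ satisfies $0<c_-\le\lambda_0\le c_+<\infty$ on $[0,\tau]$. Let $S_0$ be its survival function and $w=\lambda_0/S_0$. Let $Y(t)$ be the number at risk, $D(t)$ the number of failures up to $t$, and $M=D-\int Y\lambda_0$. The likelihood ratio on an interval $I$ is

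$$L_I(\lambda)=\prod_{\text{failures }T_i\in I}\frac{\lambda(T_i)}{\lambda_0(T_i)}\;\exp\Big\{-\int_I(\lambda-\lambda_0)Y\Big\},\qquad L_t=L_{(0,t]}.$$

For bounded predictable $\lambda\ge0$, the process $L_t(\lambda)$ is a non-negative supermartingale starting at 1 [Andersen, Borgan, Gill and Keiding (1993)]. Set

$$m_\theta=\Pi_\theta[L_\tau],\qquad B_N=\frac{\int m_\theta\,\pi(d\theta)}{m_0}.$$

Up to a factor free of $\theta$, $m_\theta$ is the marginal likelihood in Corollary 5.1 of Ho (2007). Thus $B_N$ is the reciprocal of his Bayes factor, and consistency at an MFR means that $B_N\to0$ in probability.

Expectation over the data is written $\mathbb E_0$, while $\Pr$ and $\mathbb E$ refer to $X$. All estimates are for large $N$. "With high probability" means with probability tending to one. Unless otherwise indicated, constants in this section depend only on $\rho$, $\tau$ and $c_\pm$.

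Put $\Delta=1/(N\log^2N)$, and call $t$ *clear* if no failure occurs in $[t-\Delta,t+\Delta]$. A non-random $t$ is clear with probability $1-O(\log^{-2}N)$. On a failure-free interval $I$ of length at most $\Delta$ we have $L_I\le2$, and $L_I\ge1/2$ if $\lambda$ is below a fixed bound.

Let $G$ be the event that $0$ is clear, that $\sup_{t\le\tau}|Y(t)/N-S_0(t)|\le N^{-1/3}$, and that

$$|M(I)|\le C(N\ell\log N)^{1/2}\quad\text{for all }\ell\ge N^{-1}\log N\text{ and all intervals }I\subset[0,\tau]\text{ with }|I|\le\ell.$$

For a suitable $C$, the event $G$ has high probability. The bound on $Y$ follows from the Dvoretzky–Kiefer–Wolfowitz inequality. The martingale $M$ has unit jumps and predictable variation at most $c_+N\ell$ on $I$. Bernstein's inequality for martingales and a union bound therefore handle all intervals with endpoints in $(\tau/N)\mathbb Z$. The other intervals follow because $D$ is monotone and its compensator grows by $O(1)$ across each cell. Integration by parts gives, on $G$,

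$$\Big|\int_I\varphi\,dM\Big|\le C\big(\sup_I|\varphi|+\mathrm{TV}_I(\varphi)\big)(N\ell\log N)^{1/2},\tag{4}$$

where $\mathrm{TV}$ denotes total variation.

**Lemma 2.1.** There are positive constants $d_0,c_1,C_1,C$ with the following properties. Let $I\subset(0,t]$ be an interval, where $t\le\tau$, $|I|\le\ell$ and $\ell\ge N^{-1}\log N$. Put

$$R(d,v)=C\{v(N\ell\log N)^{1/2}+N\ell d^2(d+N^{-1/3})\}.$$

(i) Suppose that $|\lambda-\lambda_0|\le d\le d_0$ on $I$, and that $\lambda$ and $\lambda_0$ have variation at most $v$ there, with $v\ge d$. Then on $G$,

$$\log L_I(\lambda)\ge-\frac N2\int_I\frac{(\lambda-\lambda_0)^2}{w}-R(d,v).$$

(ii) Let $g$ be a non-random function on $I$ whose supremum norm and variation are at most $d\le d_0$. There is a bounded predictable $\kappa>0$ such that on $G$, for all bounded $\lambda\ge0$,

$$L_t(\lambda)\le L_t(\kappa\lambda)\exp\Big\{N\int_Ig(\lambda-\lambda_0)+\frac N2\int_Iwg^2+R(d,d)\Big\}.$$

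(iii) Let $\lambda\ge0$ be bounded and non-random. If $|\int_I(\lambda-\lambda_0)|\ge\ell d$, where $0<d\le1$ and $N\ell d^2\ge C_1\log N$, then $\mathbb E_0[L_t(\lambda);G]\le\exp(-c_1N\ell d^2)$.

*Proof.* For (i), write

$$\log L_I(\lambda)=\int_I\log(\lambda/\lambda_0)\,dM+\int_I\{\lambda_0\log(\lambda/\lambda_0)-\lambda+\lambda_0\}Y,$$

and use (4) and Taylor's formula.

For (ii), take $\kappa=1+Ng/\max\{Y,NS_0(\tau)/2\}$ on $I$ and $\kappa=1$ elsewhere. Then $L_t(\lambda)$ equals $L_t(\kappa\lambda)$ times the exponential of

$$-\int_I\log\kappa\,dM+\int_I(\kappa-1-\log\kappa)\lambda_0Y+\int_I(\kappa-1)(\lambda-\lambda_0)Y.$$

On $G$ we have $(\kappa-1)Y=Ng$. Since $Y$ is monotone, $\log\kappa$ has supremum norm and variation $O(d)$. Apply (4) and Taylor's formula again.

For (iii), take $g=\pm\varepsilon d$ in (ii), with sign opposite to that of $\int_I(\lambda-\lambda_0)$. The exponent is at most $-N\ell d^2(\varepsilon-C\varepsilon^2-C\varepsilon C_1^{-1/2})$. Choose $\varepsilon$ small and $C_1$ large, and use $\mathbb E_0L_t(\kappa\lambda)\le1$. ∎

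The next lemma collects standard lower bounds for the prior.

**Lemma 2.2.** Fix $H>0$. Let $0<\ell\le\tau$ and $1/N\le d\le1$.

(i) $\Pr\{X(\ell)\le d\}\ge\exp\{-C-C(\ell d^{-\sigma})^{1/(1-\sigma)}\}$. This part holds for every $d>0$.

(ii) For $t\le\Delta$ and $0\le x\le H$, we have $\Pr\{x\le X(t)\le x+d\}\ge c_H\,td$.

(iii) Let $f:[0,\ell]\to[d,H]$ be non-decreasing and increase by at most $d$ on each of $k$ equal cells. If $d\ge2k/N$ and $\ell\ge k\Delta$, then

$$\Pr\{f-3d\le X\le f\text{ on }[\Delta,\ell]\}\ge\exp\big\{-C_{k,H}\big[\log N+(\ell d^{-\sigma})^{1/(1-\sigma)}\big]\big\}.$$

*Proof.* (i) Take $\delta=\min\{1,(d/C\ell)^{1/(1-\sigma)}\}$, so that the jumps smaller than $\delta$ have expected sum at most $d/2$. Independently, there is no larger jump with probability at least $\exp(-C\ell\delta^{-\sigma})$. Markov's inequality gives the claim.

(ii) The number of jumps with size in $[x+d/4,x+d/2]$ is Poisson, with mean between $td\rho(H+1)/4$ and a constant. Require exactly one such jump. By (i), the remaining jumps sum to at most $d/2$ with probability bounded away from zero.

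(iii) Let $t_i$ be the left endpoints of the cells. Put $x_0=f(0)-d$ and $x_i=f(t_i)-f(t_{i-1})$ for $i\ge1$. Require an increment in $[x_i,x_i+1/N]$ on $(t_i,t_i+\Delta]$, and an increment of at most $d/(2k)$ on the rest of the cell. These independent events imply the stated one, and (i) and (ii) bound their probabilities. ∎

Define $V_t(y)=\mathbb E\,L_{(t,\tau]}(y+X(\cdot-t))$. By the Markov property and the independence of the two arms,

$$m_\theta=\Pi_\theta[L_t\,V_t(\lambda(t))]\quad(\theta\le t),\qquad m_t=\Pi_t[L_t]\,V_t(0).\tag{5}$$

The following inequality allows us to compare the two hypotheses near the origin without evaluating either marginal likelihood on the rest of $[0,\tau]$.

**Lemma 2.3.** On $G$, if $t\le\tau/2$ is clear, then $V_t(z)\le N^3V_t(y)$ whenever $0\le y\le z$.

*Proof.* Let $s\le2\tau/3$. The derivative in $y$ of $\log L_{(s,\tau]}(y+X(\cdot-s))$ lies between $-N\tau$ and $N/y-N\tau S_0(\tau)/6$. Hence $V_s$ is non-increasing beyond a constant $H$, and $V_s(x+\delta)\ge e^{-\tau}V_s(x)$ for $0\le\delta\le1/N$.

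We may therefore assume $y\le H$. Let $V^*=\sup_{y\le x\le H}V_{t+\Delta}(x)$. As $t$ is clear, $V_t(z)\le2V^*$. For any $x\in[y,H]$, the path started at $y$ lies in $[x,x+1/N]$ at time $t+\Delta$ with probability at least $c_H\Delta/N$. Hence $V_t(y)\ge c_He^{-\tau}\Delta V^*/(2N)$. ∎

## 3. Posterior analysis for step failure rates

### 3.1 The cost of one arm

For a positive continuous weight $w$ on $[\alpha,\beta]$, define

$$J(u)=\int\Big(a|u|^\sigma-\tfrac12w\,u'^2\Big),\qquad\mathcal E(\alpha,\beta)=\sup_{u\in H_0^1(\alpha,\beta)}J(u).$$

This is a sublinear variational problem of a classical type [Brezis and Oswald (1986)]. Optimizing such energies over a division of the interval is an idea of Nehari (1961). We prove the facts that are needed.

**Lemma 3.1.** (i) A non-negative maximizer exists. Every such maximizer $u$ is positive on $(\alpha,\beta)$, belongs to $C^1[\alpha,\beta]$, and solves $-(wu')'=a\sigma u^{\sigma-1}$, where the right side is integrable. Moreover,

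$$\mathcal E(\alpha,\beta)=\int\Big(a(1-\sigma)u^\sigma+\tfrac12w\,u'^2\Big)>0.\tag{6}$$

(ii) The function $F(\theta)=\mathcal E(\alpha,\theta)+\mathcal E(\theta,\beta)$ is continuous on $[\alpha,\beta]$. It equals $\mathcal E(\alpha,\beta)$ at the endpoints and is strictly smaller between them.

(iii) If $w(t)=w_0e^{ct}$, then $F$ has a unique minimizer $\theta^*\in(\alpha,\beta)$.

*Proof.* (i) Existence follows from the coercivity of $-J$, the compact embedding of $H_0^1$ in the continuous functions, and $J(|u|)=J(u)$. Small multiples of any non-zero function show that $\mathcal E>0$.

Perturbing $u$ by $\varepsilon v$ with $v\ge0$ gives $\int wu'v'\ge0$. Thus $u$ is a concave function of $\int dt/w$, and is bounded below by a positive multiple of the distance to the boundary. Two-sided perturbations now give the differential equation, with an integrable right side. Multiplying it by $u$ gives $\int wu'^2=a\sigma\int u^\sigma$, and hence (6).

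(ii) Rescaling to $[0,1]$ shows that $\mathcal E$ is continuous in the endpoints and vanishes as the length tends to zero. The sum of the maximizers on $(\alpha,\theta)$ and $(\theta,\beta)$ vanishes at $\theta$. By (i), it is not a maximizer on $(\alpha,\beta)$.

(iii) For $x_1<x_2<x_3<x_4$, we claim that

$$\mathcal E(x_1,x_4)+\mathcal E(x_2,x_3)>\mathcal E(x_1,x_3)+\mathcal E(x_2,x_4).\tag{7}$$

Let $u$ and $v$ be non-negative maximizers for the two terms on the right, extended by zero. The identity $J(u\vee v)+J(u\wedge v)=J(u)+J(v)$ gives the weak inequality. In case of equality, $u\vee v$ is a maximizer on $(x_1,x_4)$ that agrees with $u$ on $(x_1,x_2)$. By uniqueness for the differential equation, it agrees with $u$ up to $x_3$. It then vanishes at $x_3$, contradicting (i).

By scaling $u$, translating an interval by $x$ multiplies $\mathcal E$ by $e^{-\gamma cx}$. Suppose that $\theta-x$ and $\theta+x$ both minimize $F$, with $x>0$. They are interior by (ii). By (7),

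$$\begin{aligned}\mathcal E(\alpha,\theta+x)-\mathcal E(\alpha,\theta)&>\mathcal E(\alpha+x,\theta+x)-\mathcal E(\alpha+x,\theta),\\ \mathcal E(\theta+x,\beta)-\mathcal E(\theta,\beta)&>\mathcal E(\theta+x,\beta+x)-\mathcal E(\theta,\beta+x).\end{aligned}$$

Adding gives $F(\theta+x)-F(\theta)>e^{-\gamma cx}\{F(\theta)-F(\theta-x)\}\ge0$, a contradiction. ∎

To a length $\ell\le\tau$ we attach the scales

$$K=K(\ell)=N^\gamma\ell^{1+2\gamma},\qquad h=h(\ell)=N^{(\gamma-1)/2}\ell^\gamma,\qquad A=K/h.$$

They satisfy $K=N\ell h^2=\ell A^\sigma$. Let $\bar w$ be positive and continuous on $[0,1]$, and let $\bar{\mathcal E}$ be $\mathcal E(0,1)$ for this weight. Call $I=(\alpha,\alpha+\ell]$ *$\varepsilon$-flat with profile $\bar w$* if

$$\mathrm{TV}_I(\lambda_0)\le\varepsilon h,\qquad\sup_{0<x\le1}|w(\alpha+\ell x)-\bar w(x)|\le\varepsilon,\qquad\log N\le\varepsilon K.$$

**Lemma 3.2.** Given $\bar w$ and $\eta>0$, there are $\varepsilon,C>0$ such that the following holds on $G$. Let $I$ be $\varepsilon$-flat with profile $\bar w$, let $\alpha$ be clear, and put $c_I=\inf_I\lambda_0$. For $0\le y\le c_I-Ch$,

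$$\mathbb E\big[L_I(y+X(\cdot-\alpha));\ y+X(\ell)\le c_I+Ch\big]\ge\exp\{-K(\bar{\mathcal E}+\eta)\}.$$

The same bound holds for a path running leftward from $\alpha+\ell$, if that point is clear.

*Proof.* Uniformly over such intervals, $K\to\infty$, $A\to\infty$, $h\to0$, $Nh\to\infty$ and $\Delta/\ell\to0$. Let $u\ge0$ be a maximizer for $\bar w$, and put $f=-\bar wu'$, so that $f'=a\sigma u^{\sigma-1}$.

Fix $\delta>0$ and put $s(t)=A\{u(t/\ell)+\delta\}$. As in James (2005), tilt the law of $X$ by the density

$$Z=\exp\Big\{-\int_0^\ell s\,dX+\int_0^\ell\psi(s)\Big\}.$$

Under the new law, $X$ has independent increments with Lévy density $e^{-s(t)x}\rho(x)$. By (3):

- $X(\ell x)$ has mean $h\{a\sigma\int_0^x(u+\delta)^{\sigma-1}+o(1)\}$ and variance $O(h^2/K)$, uniformly in $x$;
- $\log Z$ has mean $K\{a(1-\sigma)\int(u+\delta)^\sigma+o(1)\}$ and variance $O(K)$.

Let $\eta'>0$ and take $\delta$ small. The inequalities of Kolmogorov and Chebyshev give, under the original law,

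$$\Pr\Big\{\sup_{x\le1}\big|X(\ell x)-h(f(x)-f(0))\big|\le\eta'h\Big\}\ge\exp\Big\{-K\Big(a(1-\sigma)\int u^\sigma+\eta'\Big)\Big\}.$$

Require the path at time $\alpha+\Delta$ to lie within $1/N$ above $c_I+hf(0)$. By Lemma 2.2(ii), this has probability at least $N^{-3}\ge e^{-3\varepsilon K}$. Require its later increments to satisfy the event just estimated. On $(\alpha+\Delta,\alpha+\ell]$, the resulting path then satisfies

$$|\lambda(t)-\lambda_0(t)-hf((t-\alpha)/\ell)|\le(2\eta'+\varepsilon)h.$$

Since $f^2/\bar w=\bar wu'^2$, Lemma 2.1(i) gives $\log L_I\ge-K\{\frac12\int\bar wu'^2+C(\eta'+\sqrt\varepsilon)\}$. Use (6), and take $\eta'$ and $\varepsilon$ small. For the leftward path, reflect the interval. ∎

### 3.2 The change point and the Bayes factor

Suppose that $\lambda_0$ is a positive step function on $(0,\tau]$ with finitely many steps, whose values first decrease and then increase. Either phase, or both, may be absent. Let $(\alpha,\beta]$ be the lowest step. On this step $w$ is exponential, so Lemma 3.1 defines $F$ and $\theta^*$.

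**Theorem 3.1.** Assume (2), let $\lambda_0$ be such a step function, and let $\pi$ give positive mass to every open subinterval of $(0,\tau)$.

(i) Under $H_1$, the posterior law of $\theta$ converges weakly, in probability, to the point mass at $\theta^*$.

(ii) If $\lambda_0$ is non-decreasing, so that $\alpha=0$, then in probability

$$N^{-\gamma}\log B_N\longrightarrow\mathcal E(0,\beta)-F(\theta^*)>0.$$

*Proof.* Let $\mathcal E_r$ be the sum of $\mathcal E$ over the other steps, and fix $\eta>0$.

*Lower bounds.* With high probability all jump points of $\lambda_0$ are clear. For a clear $\theta$ in a small neighborhood $U$ of $\theta^*$, apply Lemma 3.2 successively to the steps, moving outward from $\theta$ and using the profiles that belong to $\theta^*$. The final level on each step is an admissible initial level for the next. By scaling, $\ell^{1+2\gamma}\bar{\mathcal E}$ is the energy of an interval of length $\ell$ with exact profile $\bar w$. Hence

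$$m_\theta\ge\exp\{-N^\gamma(\mathcal E_r+F(\theta^*)+\eta)\}.$$

By Fubini's theorem and Markov's inequality, the clear points carry at least half of $\pi(U)$ with high probability. If $\alpha=0$, the same argument gives $m_0\ge\exp\{-N^\gamma(\mathcal E_r+F(0)+\eta)\}$.

*Upper bounds.* Fix $\theta_0\in[\alpha,\beta]$. Choose a smooth $v$ that vanishes near $0$, $\tau$, $\theta_0$ and the jumps of $\lambda_0$, and satisfies $J(v)\ge\mathcal E_r+F(\theta_0)-\eta$. Choose its sign to be non-positive to the left of $\theta_0$ and non-negative to the right. Put $s=N^{(1+\gamma)/2}v$. For $\theta\wedge\tau$ near $\theta_0$, integration by parts gives

$$\int s'(\lambda-\lambda_0)=-\int|s|\,|d\lambda|.$$

The exponential of this quantity has $\Pi_\theta$-mean $\exp\{-\int\psi(|s|)\}$. Lemma 2.1(ii) with $g=s'/N$, together with (3), now yields

$$\mathbb E_0[m_\theta;G]\le\exp\{-N^\gamma(\mathcal E_r+F(\theta_0)-2\eta)\}.\tag{8}$$

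If instead $\theta\wedge\tau$ stays a fixed distance from $[\alpha,\beta]$, then $\lambda$ is monotone in the wrong direction on a fixed neighborhood of a jump of $\lambda_0$. On one side of that jump, $\lambda-\lambda_0$ has constant sign and is bounded away from zero. Lemma 2.1(iii) gives $\mathbb E_0[m_\theta;G]\le e^{-c'N}$.

Cover the relevant compact subsets of $[\alpha,\beta]$ by finitely many of the neighborhoods in (8), integrate over $\pi$, and apply Markov's inequality. Both claims follow, since $\eta$ is arbitrary and $\theta^*$ is the unique minimizer of $F$. ∎

**Remark 3.1.** Every point of $[\alpha,\beta]$ is a valid change point of $\lambda_0$, so the certainty in (i) is produced by the prior. The theorem applies to the first test rate in Ho (2007, Section 4), whose lowest step is $(0.5,3]$. It also applies to exponential lifetimes, for which the posterior locates a change point although the rate never changes.

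## 4. The test of an MFR versus a BFR

A rate that starts with a flat step can be regarded as a degenerate bathtub. A strictly increasing rate cannot, since $\theta=0$ is its only change point. The main result covers such rates.

**Theorem 4.1.** Assume (2). Let $\lambda_0$ be continuous and non-decreasing on $[0,\tau]$, with

$$\lambda_0(t)=c+bt^p(1+o(1))\quad(t\downarrow0),\qquad b,c,p>0.$$

Suppose that near the origin $\pi$ has a density bounded away from zero and infinity.

(i) If $p\sigma>1$, there is $C<\infty$ such that, with high probability,

$$C^{-1}N^{\xi}\le\log B_N\le CN^{\xi},\qquad\xi=\frac{p\sigma-1}{2p-(p+1)\sigma}.$$

(ii) If $p\sigma\le1$, then for every $\nu<p\sigma/(2p+1)$ we have $B_N\le N^{-\nu}$ with high probability.

The proof occupies the rest of this section. Put $Q(t)=Nt^{2p+1}$ and

$$\ell_N=\begin{cases}N^{-(1-\sigma)/(2p-(p+1)\sigma)},&p\sigma>1,\\(N^{-1}\log N)^{1/(2p+1)},&p\sigma\le1.\end{cases}$$

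When $p\sigma>1$, we have $h(\ell_N)=\ell_N^p$ and $K(\ell_N)=Q(\ell_N)=N^\xi$. So $\ell_N$ is the length on which the truth looks flat, and $N^\xi$ is the cost of an arm of that length.

### 4.1 A lower bound

**Proposition 4.1.** Let $\lambda_0$ be non-decreasing with $\lambda_0(0+)=c$. There are $\varepsilon,\eta>0$, depending only on $\rho,\tau,c,c_+$, with the following property. Let $I_N$ and $I_N'$ be non-random intervals of positive $\pi$-mass. Suppose that for large $N$, all $\theta\in I_N$ and $\vartheta\in I_N'$ satisfy

$$\theta\le\varepsilon\vartheta,\qquad\vartheta\le\varepsilon,\qquad\log N\le\varepsilon K(\theta),\qquad\lambda_0(\vartheta)-c\le\varepsilon h(\theta).\tag{9}$$

Then with high probability,

$$B_N\ge\min\{\pi(I_N),\pi(I_N')\}\exp\Big\{\eta\inf_{\theta\in I_N}K(\theta)\Big\}.$$

*Proof.* An increasing path either stays at or below $c$ on $(0,\theta]$, or stays above $c$ on $(\theta,\vartheta]$. We show that either restriction costs more than a separate left arm does.

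Use the constant weight $c$, and write $\mathcal E_1=\mathcal E(0,1)$. By scaling, $\mathcal E(0,2)=2\cdot4^\gamma\mathcal E_1$. Take the half of a maximizer on $(0,2)$ that contributes more to $J$, and reflect it if necessary. This gives $v\ge0$ on $[0,1]$ with $v(0)=0$, with $v'$ bounded and monotone, and with $J(v)\ge4^\gamma\mathcal E_1$. Put $\eta=(4^\gamma-1)\mathcal E_1/6$, and define

$$Z=\Pi_0[L_\theta;\lambda(\theta)\le c],\qquad Z'=\Pi_0[L_\vartheta;\lambda(\theta)>c].$$

For $Z$, take $\ell=\theta$ and $s(t)=Av(t/\ell)$ on $(0,\theta]$. On $\{\lambda(\theta)\le c\}$,

$$\int s'(\lambda-c)=s(\theta)(\lambda(\theta)-c)-\int s\,d\lambda\le-\int s\,d\lambda.$$

For $Z'$, take $\ell=\vartheta-\theta$ and $s(t)=Av((\vartheta-t)/\ell)$ on $(\theta,\vartheta]$. On $\{\lambda(\theta)>c\}$,

$$\int s'(\lambda-c)=-s(\theta)(\lambda(\theta)-c)-\int s\,d\lambda\le-\int s\,d\lambda.$$

In each case apply Lemma 2.1(ii) with $g=s'/N$. By (9), we have $w=c+O(\varepsilon)$ and $\int s'(c-\lambda_0)=O(\varepsilon K)$, and the remainder $R$ is $O(\sqrt\varepsilon K)$. Also $\int\psi(s)\ge K\{a\int v^\sigma-o(1)\}$ by (3). The expectation on $G$ is therefore at most $\exp\{-K(\ell)(J(v)-C\sqrt\varepsilon)\}$. Since $\vartheta-\theta\ge(1-\varepsilon)\vartheta$, for small $\varepsilon$ we obtain

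$$\mathbb E_0[Z;G]\le e^{-K(\theta)(\mathcal E_1+5\eta)},\qquad\mathbb E_0[Z';G]\le e^{-K(\vartheta)(\mathcal E_1+5\eta)}.$$

Call $(\theta,\vartheta)$ *good* if both points are clear and if $Z$ and $Z'$ themselves obey these bounds with $4\eta$ in place of $5\eta$. Each pair is good with probability $1-o(1)$, uniformly. With high probability, the good pairs therefore carry at least half of the $\pi\otimes\pi$-mass of $I_N\times I_N'$.

For a good pair, on $G$, Lemma 3.2 and (5) give $m_t\ge e^{-K(t)(\mathcal E_1+\eta)}V_t(0)$ for $t=\theta,\vartheta$. By (5) and Lemma 2.3, provided $\varepsilon\le\min(\eta/3,\tau/2)$,

$$m_0\le N^3\{ZV_\theta(0)+Z'V_\vartheta(0)\}\le e^{-2\eta K(\theta)}(m_\theta+m_\vartheta).$$

Averaging over the good pairs proves the claim. ∎

*Proof of the lower bound in Theorem 4.1(i).* Take $I_N=[x\ell_N,2x\ell_N]$ and $I_N'=[2x\ell_N/\varepsilon,4x\ell_N/\varepsilon]$. Since $p>\gamma$, we can fix $x>0$ with $2b(4x/\varepsilon)^p\le\varepsilon x^\gamma$. Then (9) holds for large $N$. Both intervals have prior mass of order $\ell_N$, and $K(x\ell_N)=x^{1+2\gamma}N^\xi$. ∎

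### 4.2 An upper bound

We now localize the Bayes factor, for all $p$. At each scale we compare a testing bound with a prior mass bound, as in Schwartz (1965). Lemma 2.3 joins the scales.

We choose, in this order, a large integer $q\ge2$, a small $t_*\le\min(1,\tau)/2$ and a large $\Lambda$. By the definition of $\ell_N$,

$$\log N+t^{(1-p\sigma)/(1-\sigma)}\le2Q(t)/\Lambda\qquad(\Lambda\ell_N\le t\le1).\tag{10}$$

Put $t_j=2^{j/q}\Lambda\ell_N$, and let $n=O(\log N)$ be the last index with $t_n\le t_*$. With high probability $t_0,\dots,t_n$ are all clear. We work on the intersection of this event with $G$.

For $0\le j\le n$, let $\mathcal A_j$ be the prior event that $j$ is the first non-negative index satisfying

$$\theta\le t_j/2\quad\text{and}\quad\lambda(t_j)\ge\lambda_0(t_{j-2}).$$

Let $\mathcal A_{n+1}$ be the event that no index up to $n$ does so.

*Paths with $j>q$ fit badly.* Consider a path in $\mathcal A_j$, where $q<j\le n+1$.

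Suppose first that $\theta>t_j/4$, so that $\lambda$ is non-increasing on $(0,t_j/4]$. Compare $\lambda$ with $\lambda_0$ at $t_j/8$. Either $\lambda-\lambda_0\ge c't_j^p$ on $(0,t_j/16]$, or $\lambda_0-\lambda\ge c't_j^p$ on $(3t_j/16,t_j/4]$.

Suppose next that $\theta\le t_j/4$. Then $\lambda(t_i)<\lambda_0(t_{i-2})$ for $j-q\le i<j$. On each corresponding interval $(t_{i-1},t_i]$,

$$\lambda_0-\lambda\ge\lambda_0(t_{i-1})-\lambda_0(t_{i-2})\ge c't_j^p/q.$$

The union of these intervals has length at least $t_j/4$.

In both cases $c'>0$ can be taken independent of $q$, provided $t_*$ is small given $q$. By Lemma 2.1(iii) and (10), there is $c_2>0$, independent of $q$, such that

$$\mathbb E_0\big[\Pi[L_t;\mathcal A_j];G\big]\le\exp\{-2c_2Q(t_j)/q^2\}\qquad(t_j\le t\le\tau).\tag{11}$$

*The null prior contains better paths.* For $0\le j\le n$, apply Lemma 2.2(iii) on $[0,t_j]$ with $f=\min\{\lambda_0,\lambda_0(t_{j-2})\}$ and $d=t_j^p/q^2$. The number of cells can be chosen independently of $j$ and $N$. The difference $\lambda_0-f$ is at most $Ct_j^p/q$, and it vanishes outside an interval of length at most $2t_j/q$. The resulting paths thus satisfy

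$$\int_\Delta^{t_j}(\lambda-\lambda_0)^2\le Ct_j^{2p+1}/q^3.$$

By Lemma 2.1(i) and (10),

$$-\log\Pi_0[L_{t_j};\lambda(t_j)\le\lambda_0(t_{j-2})]\le Q(t_j)\{Cq^{-3}+Ct_*^p+C_q\Lambda^{-1/2}+o(1)\}.$$

Our order of choosing the constants makes the right side at most $c_2Q(t_j)/q^2$.

*Comparison.* Every path in $\mathcal A_j$ is at least as high at time $t_j$ as these null paths. Let $\mathcal A\subset\mathcal A_j$ be determined by $\theta$ and the path up to $t_j$, where $j\le n$. Then (5) and Lemma 2.3 give

$$\frac{\Pi[L_\tau;\mathcal A]}{m_0}\le N^3e^{c_2Q(t_j)/q^2}\,\Pi[L_{t_j};\mathcal A].\tag{12}$$

For large $\Lambda$, (10)–(12) and Markov's inequality show that the indices $q<j\le n$ together contribute at most $1/N$ to $B_N$, with high probability.

Next, $m_0\ge e^{-o(N)}$. This follows from Lemmas 2.1(i) and 2.2(iii), with $f=\lambda_0$ on $[0,\tau]$ and an arbitrarily small fixed $d$. By (11), the contribution of $\mathcal A_{n+1}$ is therefore exponentially small.

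Finally, for $j\le q$ we have $\Pi[L_{t_j};\mathcal A_j]\le N$ with high probability. So (12) gives $\log B_N\le CQ(\ell_N)$, which completes the proof of Theorem 4.1(i). ∎

### 4.3 When $p\sigma\le1$

It remains to bound the contribution of $\mathcal A_j$ for a fixed $j\le q$. The polynomial loss in (12) is now too large. We avoid it by matching the two hypotheses at a jump of the path. Put

$$\ell=t_j,\qquad r=\frac{\log^2N}N,\qquad\delta=\frac{\ell^p}{\log^2N},\qquad\delta'=\frac{\ell^p}{(\log N)^{1-\sigma}}.$$

Here $N\ell^{2p+1}$ is a constant multiple of $\log N$, and $\ell^{1-p\sigma}\le1$.

*Step 1: discarding irregular paths.* The factor in (12) is at most $N^{C_2}$ for some $C_2$. Any $\mathcal A$ as in (12) with $\mathbb E_0[\Pi[L_\ell;\mathcal A];G]\le N^{-C_2-2}$ thus contributes at most $1/N$, with high probability. This allows us to impose the following conditions, with a large constant $C_3$:

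- (a) $\theta\le r$ or $\lambda(\theta-r)\ge c/2$;
- (b) $\lambda(\theta+r)\ge c/2$;
- (c) $\int_0^\theta|\lambda-c|\le C_3\ell^{p+1}$;
- (d) $\lambda(3\ell/4)\le c+C_3\ell^p$;
- (e) the jumps of size at most $\delta$ in $(\theta,\ell]$ sum to at most $\delta'$.

Indeed, if (a) or (b) fails, then $\lambda<c/2$ on an interval of length $r$, and Lemma 2.1(iii) gives the bound $e^{-c'\log^2N}$. If (c) or (d) fails, monotonicity of the arms gives an interval $I\subset(0,\ell]$ with $|\int_I(\lambda-\lambda_0)|\ge(C_3/4-C)\ell^{p+1}$. The same lemma then gives an arbitrarily large negative power of $N$. For (e), Chernoff's bound with parameter $1/\delta$ shows that the prior probability of failure is at most

$$\exp\{-\delta'/\delta+C\ell\delta^{-\sigma}\}\le\exp\{-(\log N)^{1+\sigma}+C(\log N)^{2\sigma}\}.$$

This suffices because $\mathbb E_0L_\ell\le1$.

*Step 2: the matching jump.* Let $\bar\lambda_\theta$ be the average of $\lambda_0$ over $(0,\theta]$. Let $y(\theta)$ be the largest point of $c+\delta'\mathbb Z$ not exceeding $\bar\lambda_\theta$. For $\theta\le\ell/2$ it takes $O(\log N)$ values, so we may fix one value $y$. On $\mathcal A_j\cap\{y(\theta)=y\}$ we have $c\le y\le\lambda_0(\theta)\le\lambda(\ell)$.

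Let $\zeta$ be the first time after $\theta$ at which $\lambda$ makes a jump larger than $\delta$ that lands in $[y-\delta',\infty)$. By (e), the right arm stays below $y$ at all times up to $\ell$ that precede $\zeta$. Hence $\zeta\le\ell$ and $\lambda(\zeta-)\le y$. If $\lambda(\zeta-)<c/2$, then (b) gives $\zeta\le\theta+r\le3\ell/4$, and (d) gives $\lambda(\zeta)\le c+C_3\ell^p$.

Apply the Markov property and the compensation formula for the jumps of $X$ [Bertoin (1996)]. The part of $\Pi[L_\tau]$ under consideration is at most

$$\int_0^\ell\!\int_{y-\delta'}^\infty n_1(t,z)V_t(z)\,dz\,dt,\qquad n_1(t,z)=\Pi\big[L_t\,\rho(z-\lambda(t));\ \mathcal C_{t,z}\big].\tag{13}$$

The event $\mathcal C_{t,z}$ requires (a), (c), and

$$\theta<t,\quad\theta\le\ell/2,\quad y(\theta)=y,\quad\lambda(t)\le y,\quad z-\lambda(t)>\delta.$$

It also requires one of two alternatives:

- (I) $\lambda(t)\ge c/2$ and (b) holds;
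- (II) $\lambda(t)<c/2$ and $z\le c+C_3\ell^p$.

In (I), condition (b) is automatic when $t\le\theta+r$, so the event depends only on the path up to $t$.

Using the same stopping time under $\Pi_0$, we see that $m_0$ is at least the integral in (13) with $n_1$ replaced by

$$n_0(t,z)=\Pi_0\big[L_t\,\rho(z-\lambda(t));\ \zeta\ge t,\ z-\lambda(t)>\delta\big].$$

It is therefore enough to bound $n_1/n_0$ uniformly. Write $\rho_y(z)=\rho(z-y+4\delta')$, and let $L_t(y)$ be the likelihood ratio of the constant rate $y$. All factors $N^{o(1)}$ below are uniform in $t$, $y$ and $z$.

*Step 3: the denominator.* Require that $\lambda(t\wedge\Delta)\in[y-4\delta',y-3\delta']$, and that the further increment up to $t$ be at most $\delta'$. Since $(\ell\delta'^{-\sigma})^{1/(1-\sigma)}\le(\log N)^\sigma$, Lemma 2.2 bounds the probability of this event below by $N^{-o(1)}(t\wedge\Delta)\delta'$.

On this event $\zeta>t$, $z-\lambda(t)>\delta$ and $\rho(z-\lambda(t))\ge\rho_y(z)$. By (4) and Taylor's formula,

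$$|\log L_t(\lambda)-\log L_t(y)|\le C\{1+\delta'(N\ell\log N)^{1/2}+N\ell^{p+1}\delta'\}=o(\log N).$$

Consequently,

$$n_0(t,z)\ge N^{-o(1)}(t\wedge\Delta)\,\delta'\,L_t(y)\rho_y(z).\tag{14}$$

*Step 4: the numerator.* We use the identity

$$L_t(\lambda)=L_t(y)\,L_t(\lambda\lambda_0/y)\exp\Big\{\frac1y\int_0^tY(\lambda-y)(\lambda_0-y)\Big\}.$$

On $\mathcal C_{t,z}$, the integrand is non-positive on $(\theta,t]$. The integral over $(0,\theta]$ equals

$$N\int_0^\theta(\lambda-y)(\lambda_0-\bar\lambda_\theta)+N(\bar\lambda_\theta-y)\int_0^\theta(\lambda-y)+\int_0^\theta(Y-N)(\lambda-y)(\lambda_0-y).$$

The first term is non-positive by Chebyshev's integral inequality, because $\lambda$ is non-increasing there and $\lambda_0$ is non-decreasing. By (c), the other two terms sum to at most

$$CN\ell^{p+1}\delta'+CN\ell^{2p+1}(\ell+N^{-1/3})=o(\log N).$$

Hence $L_t(\lambda)\le N^{o(1)}L_t(y)L_t(\lambda\lambda_0/y)$ on $\mathcal C_{t,z}$.

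Now put $x=z-\lambda(t)>\delta$. In case (I), monotonicity and (2) give

$$\rho(x)\le C(1+4\delta'/\delta)^{1+\sigma}\rho(x+4\delta')\le N^{o(1)}\rho_y(z).$$

In case (II), we have $x\ge c/4$ and $z-y+4\delta'\le C\ell^p$. Therefore $\rho(x)\le C\ell^{p(1+\sigma)}\rho_y(z)$.

The Laplace transform gives $\Pr\{X(t)\ge c/2\}\le Ct$, and $\pi(0,t]\le Ct$ for small $t$. Thus the non-negative supermartingales

$$\Pi[L_t(\lambda\lambda_0/y);\text{(a) and (b)}]\qquad\text{and}\qquad\Pi[L_t(\lambda\lambda_0/y);\text{(a)}]$$

start below $Cr^2$ and $Cr$, respectively. By the maximal inequality, with high probability they never exceed $\log^2N$ times these bounds, for any of the $O(\log N)$ values of $y$. We use them for cases (I) and (II), respectively, when $t\ge\Delta$.

When $t<\Delta$, we have $L_t(\lambda\lambda_0/y)\le2$. As $\theta<t$, the two cases then have prior probability at most $Ct^2$ and $Ct$. Since $r=N^{o(1)}\Delta$, we obtain for all $t\le\ell$ that

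$$n_1(t,z)\le N^{o(1)}(t\wedge\Delta)\big(r+\ell^{p(1+\sigma)}\big)L_t(y)\rho_y(z).\tag{15}$$

By (14) and (15),

$$\frac{n_1(t,z)}{n_0(t,z)}\le N^{o(1)}\big(\ell^{p+1}+\ell^{p\sigma}\big)=N^{-p\sigma/(2p+1)+o(1)}.$$

Sum over $y$ and over $j\le q$, and add the contributions of order $1/N$ discarded earlier. This proves Theorem 4.1(ii). ∎

## 5. Other priors for the change point

The false bathtubs in Section 4.1 have change points close to zero. One might try to suppress them by making $\pi$ very thin there. No fixed choice succeeds.

**Theorem 5.1.** Assume (2), and let $\pi$ be any probability measure on $(0,\infty)$ that does not depend on $N$.

(i) Suppose that $\pi(0,t]>0$ for all $t>0$. Then there is a positive, strictly increasing $\lambda_0\in C^\infty[0,\tau]$ such that, for every $\nu<\gamma$, we have $\log B_N\ge N^\nu$ with high probability.

(ii) Otherwise, there is a quadratic BFR with its minimum inside $(0,\tau)$, and a constant $c'>0$, such that $B_N\le e^{-c'N}$ with high probability.

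*Proof.* (i) Take $\varepsilon<1$ and $\eta$ from Proposition 4.1, with $c=1$ and $c_+=2$. Choose intervals $U_k=[x_k,y_k]\subset(0,\varepsilon]$ with $\pi(U_k)>0$ and $y_{k+1}\le\varepsilon x_k$. Then choose $N_1<N_2<\cdots$ such that, for all $N\ge N_k$,

$$\log N\le\varepsilon K(x_{k+1}),\qquad\eta K(x_{k+1})+\log\min\{\pi(U_k),\pi(U_{k+1})\}\ge N^{\gamma-1/k}.$$

Let $\chi_k$ be smooth, zero on $[0,y_k]$ and strictly increasing on $[y_k,\tau]$. Put $\lambda_0=1+\sum_kb_k\chi_k$. If the $b_k>0$ decrease fast enough, then $\lambda_0$ is smooth, strictly increasing and at most 2, and

$$\lambda_0(y_k)-1\le\varepsilon N_{k+1}^{(\gamma-1)/2}x_{k+1}^\gamma\quad\text{for every }k.$$

For $N_k\le N<N_{k+1}$, condition (9) holds with $I_N=U_{k+1}$ and $I_N'=U_k$. Proposition 4.1 gives the claim.

(ii) Choose $T\le\min(1,\tau)$ with $\pi(0,T]=0$. Let $\lambda_0(t)=1+(t-\delta)^2$, where $0<\delta\le T/5$. Under $H_1$, every path is non-increasing on $(0,T]$. Compare it with $\lambda_0$ at $3T/5$. Either $\lambda-\lambda_0\ge T^2/25$ on $(T/5,2T/5)$, or $\lambda_0-\lambda\ge T^2/25$ on $(4T/5,T)$. By Lemma 2.1(iii), $\int m_\theta\,\pi(d\theta)\le e^{-2c'N}$ with high probability, where $c'>0$ does not depend on $\delta$.

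On the other hand, apply Lemma 2.2(iii) with $f=1+(t-\delta)_+^2$ and $d=\delta^2$. For small $\delta$, Lemma 2.1(i) then gives $m_0\ge\exp\{-C\delta^4N-o(N)\}$ on $G$. Choose $\delta$ so that $C\delta^4<c'$. ∎

**Remark 5.1.** In both cases the posterior probability of the false hypothesis tends to one, for any fixed prior odds in $(0,\infty)$. Within the class (2), with the same random measure under both hypotheses, changing the prior for $\theta$ can move the inconsistency to other failure rates but cannot remove it.

## References

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

Arnold, R., Chukova, S. and Hayakawa, Y. (2023). Bayesian non-parametric specification of bathtub shaped hazard rate functions. arXiv:2305.08015.

Bertoin, J. (1996). *Lévy Processes*. Cambridge University Press.

Brezis, H. and Oswald, L. (1986). Remarks on sublinear elliptic equations. *Nonlinear Anal.* 10.

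De Blasi, P., Peccati, G. and Prünster, I. (2009). Asymptotics for posterior hazards. *Ann. Statist.* 37.

Donnet, S., Rivoirard, V., Rousseau, J. and Scricciolo, C. (2017). Posterior concentration rates for counting processes with Aalen multiplicative intensities. *Bayesian Anal.* 12.

Dykstra, R. L. and Laud, P. (1981). A Bayesian nonparametric approach to reliability. *Ann. Statist.* 9.

Ho, M.-W. (2007). A Bayes method for a bathtub failure rate via two S-paths. arXiv:0707.2257.

James, L. F. (2005). Bayesian Poisson process partition calculus with an application to Bayesian Lévy moving averages. *Ann. Statist.* 33.

Johnson, V. E. and Rossell, D. (2010). On the use of non-local prior densities in Bayesian hypothesis tests. *J. R. Stat. Soc. B* 72.

Lo, A. Y. and Weng, C.-S. (1989). On a class of Bayesian nonparametric estimates: II. Hazard rate estimates. *Ann. Inst. Statist. Math.* 41.

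Nehari, Z. (1961). Characteristic values associated with a class of nonlinear second-order differential equations. *Acta Math.* 105.

Salomond, J.-B. (2012). Bayes test for monotonicity. Poster, ISBA 2012.

Salomond, J.-B. (2018). Testing un-separated hypotheses by estimating a distance. *Bayesian Anal.* 13.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4.

Scott, J. G., Shively, T. S. and Walker, S. G. (2015). Nonparametric Bayesian testing for monotonicity. *Biometrika* 102.
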